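\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mv}{\longrightarrow}
\newcommand{\N}{\mathcal N}
\renewcommand{\P}{\mathcal P}
\newcommand{\tE}{\mathtt{E}}
\newcommand{\tR}{\mathtt{R}}
\newcommand{\ta}{\mathtt{a}}
\newcommand{\tb}{\mathtt{b}}
\newcommand{\sep}{\mathord{\bullet}}
\newcommand{\lend}{\mathord{\vdash}}
\newcommand{\rend}{\mathord{\dashv}}
\newcommand{\rev}[1]{\widetilde{#1}}

\title{A short undecidability proof for\\ strongly terminating rewrite games}
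\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a rewrite game, two players take turns rewriting a word according to finitely many rules. Duch\^ene, Marsault, Parreau and Rigo proved that no algorithm decides whether a given star-free regular language contains a winning position of a given rewrite game, even when every rule shortens the word.

We give a simpler proof of this theorem. The original one runs a Turing machine inside the game, on a padded tape. Here the starting position carries two alleged copies of a computation, and the second player chooses which of two tests they must pass. Either test erases the position from the middle outwards, so no padding is needed. The only undecidability result that we assume is that of the halting problem.
\end{abstract}

\section{Introduction}

Rewrite games are due to Waldmann~\cite{Waldmann}. A \emph{rewrite system} $S$ over a finite alphabet $A$ is a finite set of rules $u\mv v$ with $u,v\in A^*$. Such a rule allows the step $xuy\mv_S xvy$ for all words $x,y$, and $\mv_S^*$ stands for zero or more steps. In the associated \emph{rewrite game}, two players make one step each in turn, and whoever has no step available loses. The game is \emph{strongly terminating} if $|u|>|v|$ in every rule. A word is an \emph{$\N$-position}, or a winning position, if the player about to move can force a win, and a \emph{$\P$-position} otherwise.

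In their study of the languages formed by these positions, Duch\^ene, Marsault, Parreau and Rigo considered the problem below and proved that it cannot be solved \cite[Thm.~24]{DMPR}.

\begin{problem}\label{prob:main}
The input is a strongly terminating rewrite game $G$ and a regular language $L$ over its alphabet. Does $L$ contain an $\N$-position of $G$?
\end{problem}

\begin{theorem}[Duch\^ene, Marsault, Parreau and Rigo, 2020]\label{thm:main}
Problem~\ref{prob:main} is undecidable, and remains so when $L$ is required to be star-free.
\end{theorem}

In their proof, which is the only one we know of, the players execute a Turing machine. Every move has to shorten the word while preserving the tape. The cells are therefore separated by blocks of padding, and a block is halved whenever the head crosses it. One then shows that all moves are forced, that the padded positions follow the run of the machine, and that exponentially long blocks last until the end of a halting run.

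\subsection*{Letting the opponent choose the test}

The purpose of this note is to avoid that simulation. Problem~\ref{prob:main} already quantifies over starting positions, so a whole computation can be written in the position, and the game only has to check it. Two comparisons between the halves of the position suffice for this. A comparison is naturally length-decreasing, since it erases what it has read. The data are then lost for the other comparison, but this does no harm in a game: \emph{the second player chooses which comparison is made}. The first player has a winning strategy exactly when both would succeed.

The ingredients are classical. The coding of a machine by a rewrite system goes back to Post~\cite{Post}. Lemma~\ref{lem:shift} is the device behind the textbook reduction to Post's correspondence problem; see~\cite{HMU} and \cite[Sect.~4]{FHS}. Hartmanis~\cite{Hartmanis} described computations by two context-free conditions (see also~\cite{BakerBook}), and length-decreasing rules are used to check Post correspondences in~\cite{Akcam}, for instance. Expressing a conjunction by a choice of the opponent is the principle of alternation~\cite{CKS}. A related undecidability result, for impartial games on linear grammars, is reported in \cite[Prop.~3]{TIS}. From~\cite{DMPR} we keep the idea of making the second player spend his turns erasing a symbol~$\#$.

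Section~\ref{sec:word} proves the two classical facts that we need about machines and rewriting. Section~\ref{sec:game} defines the game and proves Theorem~\ref{thm:main}. Throughout, $\varepsilon$ is the empty word and $\rev{x}$ is the mirror image of the word $x$.

\section{Halting is witnessed by a single word}\label{sec:word}

No game is played in this section, and rules are free to lengthen a word.

\begin{lemma}[after Post, 1947]\label{lem:post}
From a Turing machine $T$, one can compute a rewrite system $S$ over an alphabet $\Sigma$, a word $s\in\Sigma^*$ and a letter $t\in\Sigma$ such that both sides of every rule are nonempty, and $T$ halts on the empty word if and only if $s\mv_S^* t$.
\end{lemma}

\begin{proof}
We use deterministic machines with a two-way infinite tape. Let $T$ have state set $Q$, initial state $q_0$, tape alphabet $\Gamma$, blank $\beta$ and transition function $\delta$, and let it halt exactly when it is in state $t$. Put $\Sigma=Q\uplus\Gamma\uplus\{\lend,\rend\}$ and $s=\lend q_0\rend$, and take the rules
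\begin{align*}
&pa\mv bq && \text{if } \delta(p,a)=(q,b,\text{right}),\\
&cpa\mv qcb && \text{if } \delta(p,a)=(q,b,\text{left}) \text{ and } c\in\Gamma,\\
&\lend\mv\lend\beta,\quad \rend\mv\beta\rend,\\
&at\mv t,\quad ta\mv t && \text{for } a\in\Sigma.
\end{align*}
A word $\lend xpy\rend$, with $x,y\in\Gamma^*$ and $p\in Q$, describes the configuration with state $p$, tape $\cdots\beta\beta xy\beta\beta\cdots$, and head on the cell following $x$. If $p\neq t$, any rule that applies to this word either performs the next transition of $T$ or gives another description of the same configuration. Conversely, the next transition can always be performed once a blank has been added at each end. Hence $T$ halts if and only if some word containing $t$ can be derived from $s$. The rules on the last line reduce any such word to $t$.
\end{proof}

We now fix $S$, $s$ and $t$, and we let $B=\Sigma\uplus\{\sep\}$, where $\sep$ is a separator.

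\begin{definition}
A \emph{tile} is a pair $(u,v)$ such that $u\mv v$ is a rule of $S$, or a pair $(a,a)$ with $a\in B$. For $x,y\in B^*$, we write $x\Rightarrow y$ if $x=u_1\cdots u_n$ and $y=v_1\cdots v_n$ for some tiles $(u_1,v_1),\ldots,(u_n,v_n)$, with $n\geq0$.
\end{definition}

\begin{lemma}\label{lem:shift}
We have $s\mv_S^* t$ if and only if $s\sep z\Rightarrow z\sep t$ for some $z\in B^*$.
\end{lemma}

\begin{proof}
Any $z\in B^*$ can be written $z_1\sep\cdots\sep z_k$ with $k\geq1$ and $z_1,\ldots,z_k\in\Sigma^*$. The only tile containing the separator is $(\sep,\sep)$, so
\[
s\sep z_1\sep\cdots\sep z_k\;\Rightarrow\; z_1\sep\cdots\sep z_k\sep t
\qquad\text{if and only if}\qquad
s\Rightarrow z_1\Rightarrow\cdots\Rightarrow z_k\Rightarrow t.
\]
On $\Sigma^*$, the relation $\Rightarrow$ is reflexive, contains $\mv_S$ and is contained in $\mv_S^*$. A chain as on the right therefore exists if and only if $s\mv_S^*t$.
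\end{proof}

\section{Two players can check the witness}\label{sec:game}

\subsection{The game $G$ and the language $L$}

We call the first player Alice and the second one Bob. The game $G$ is played over the alphabet $A=B\uplus\{\$,\#,\tE,\tR\}$. The letters $\tE$ and $\tR$ are called \emph{heads}: $\tE$ tests equality and $\tR$ tests the relation $\Rightarrow$. The rules of $G$ are the following, where $a$ ranges over $B$ and $(u,v)$ over the tiles.
\begin{align}
&\text{pass:} & \#&\mv\varepsilon && \label{r:pass}\\
&\text{choose:} & \tE\tR\,t\sep&\mv\tE & \tE\tR&\mv\tR \label{r:choose}\\
&\text{cancel:} & a\,\tE\,a&\mv\tE\# & u\,\tR\,\rev{v}&\mv\tR\# \label{r:cancel}\\
&\text{finish:} & \$\,s\sep\,\tE\,\$&\mv\varepsilon & \$\,\tR\,\$&\mv\varepsilon \label{r:finish}
\end{align}
The two words of a tile are nonempty, so $G$ is strongly terminating. For the same reason,
\begin{equation}\tag{$*$}\label{obs}
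\text{rules \eqref{r:cancel} and \eqref{r:finish} apply only to a head whose two neighbours lie in $B\cup\{\$\}$.}
\end{equation}
The language $L$ consists of the words
\[
w(x,y)\;=\;\$\,s\sep x\;\tE\#\tR\;t\sep\rev{y}\,\$,\qquad x,y\in B^*.
\]
It is a concatenation of letters and of two copies of $B^*$. It is thus star-free, because $B^*$ is the complement of $A^*(A\setminus B)A^*$ and $A^*$ is the complement of $\emptyset$.

\begin{example}
As a toy case, let $s$ be a letter and $S=\{s\mv\ta\tb,\ \ta\tb\mv t\}$. From the position $w(\ta\tb,\ta\tb)=\$\,s\sep\ta\tb\,\tE\#\tR\,t\sep\tb\ta\,\$$, Alice erases $\#$ and Bob selects a head. The game continues along one of the two lines below, where $\mv^2$ is a cancellation by Alice followed by a pass by Bob.
\begin{gather*}
\$\,s\sep\ta\tb\,\tE\,\tb\ta\,\$ \mv^2 \$\,s\sep\ta\,\tE\,\ta\,\$ \mv^2 \$\,s\sep\,\tE\,\$ \mv\varepsilon\\
\$\,s\sep\ta\tb\,\tR\,t\sep\tb\ta\,\$ \mv^2 \$\,s\sep\,\tR\,\sep\tb\ta\,\$ \mv^2 \$\,s\,\tR\,\tb\ta\,\$ \mv^2 \$\,\tR\,\$ \mv\varepsilon
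\end{gather*}
Alice makes the last move in both cases.
\end{example}

\subsection{Each head performs one test}

\begin{lemma}\label{lem:test}
Let $x,y\in B^*$.
\begin{itemize}
\item[\textup{(i)}] The word $\$\,x\,\tE\,\rev{y}\,\$$ is an $\N$-position if and only if $x=s\sep y$.
\item[\textup{(ii)}] The word $\$\,x\,\tR\,\rev{y}\,\$$ is an $\N$-position if and only if $x\Rightarrow y$.
\end{itemize}
\end{lemma}

\begin{proof}
Such a word has one head and no $\#$, so Alice can only cancel or finish. If she finishes, the word becomes empty and she wins. If she cancels, then by~\eqref{obs} Bob has exactly one move, which is to pass, and Alice again faces a word of the same form. Hence she can force a win if and only if some sequence of these rounds leads to the left-hand side of a finishing rule.

With the head $\tE$, a round removes a common last letter from $x$ and $y$, and the pair $(x,y)$ must be brought to $(s\sep,\varepsilon)$. This is possible exactly when $x=s\sep y$. With the head $\tR$, a round removes a suffix $u$ from $x$ and a suffix $v$ from $y$, for a tile $(u,v)$ of Alice's choice, and the pair must be brought to $(\varepsilon,\varepsilon)$. This is possible exactly when $x\Rightarrow y$.
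\end{proof}

\subsection{Alice wins if and only if both tests succeed}

\begin{proposition}\label{prop:both}
The word $w(x,y)$ is an $\N$-position if and only if $x=y$ and $s\sep x\Rightarrow y\sep t$.
\end{proposition}

\begin{proof}
The two heads are separated by $\#$, so by~\eqref{obs} Alice has to pass. The heads are then adjacent, so by~\eqref{obs} again Bob has exactly the two moves~\eqref{r:choose}. They lead to
\[
\$\,s\sep x\;\tE\;\rev{y}\,\$
\qquad\text{and}\qquad
\$\,s\sep x\;\tR\;t\sep\rev{y}\,\$.
\]
Thus $w(x,y)$ is an $\N$-position if and only if both of these words are. Since $t\sep\rev{y}$ is the mirror image of $y\sep t$, Lemma~\ref{lem:test} turns this condition into $s\sep x=s\sep y$ and $s\sep x\Rightarrow y\sep t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The strongly terminating game $G$ and the star-free language $L$ are computable from the machine $T$. By Proposition~\ref{prop:both}, $L$ contains an $\N$-position if and only if $s\sep z\Rightarrow z\sep t$ for some $z\in B^*$. By Lemmas~\ref{lem:post} and~\ref{lem:shift}, this holds if and only if $T$ halts on the empty word, which is undecidable~\cite{HMU}.
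\end{proof}

\begin{remark}
If $T$ halts after $m\geq1$ transitions, the proof of Lemma~\ref{lem:post} derives $t$ from $s$ in $O(m)$ steps, through words of length $O(m)$. So $L$ contains an $\N$-position of length $O(m^2)$, whereas the one exhibited in~\cite{DMPR} has length exponential in $m$. In exchange, the players now have choices to make, while every play starting in the language of~\cite{DMPR} is forced. That feature of their construction is not required by Theorem~\ref{thm:main}.
\end{remark}

\section{Perspectives}

It is conjectured in~\cite{DMPR} that no algorithm decides whether the set of all $\N$-positions of a strongly terminating game is regular. The game $G$ does not settle this. By Lemma~\ref{lem:test}(i), its $\N$-positions in $\$\,s\sep B^*\tE B^*\$$ are the words $\$\,s\sep y\,\tE\,\rev{y}\,\$$, which form a non-regular language whether or not $T$ halts.

Both proofs of Theorem~\ref{thm:main} use rules that read several different letters at once. Such rules are not available in the taking-and-merging games of~\cite{DMPR}, where each rule erases a power of a single letter.

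\begin{question}
Is Problem~\ref{prob:main} decidable for taking-and-merging games?
\end{question}

\end{document}
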